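# On the Exact Consensus Stepsize for Top-$k$ Push-Sum over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the consensus stepsize $\gamma$ of compressed push-sum can be when every agent transmits the $k$ largest of its $d$ entries. Let $\omega=k/d$. If $1/\omega$ is an integer, the method converges on every directed network if and only if $\gamma\le\omega$. We also obtain the exact threshold of each reversible network and each even directed ring. At $\gamma=\omega$, the rate per transmitted entry matches the contraction rate of uncompressed push-sum, with leading constant one on slowly mixing networks. These results cannot follow from the usual contraction property of a compressor, and the choice $\gamma=\omega$ can diverge under rand-$k$. The proofs rest on a sorting inequality that gives the exact energy gain of top-$k$ with error feedback for all $k$ and $d$. The same inequality yields a guarantee for decentralized stochastic optimization and, for integer $1/\omega$, the exact stepsize limit $2\omega/L$ of error-feedback gradient descent.

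## I. Introduction

Consider $n$ agents on a directed network that seek either the average of their initial vectors or a minimizer of their average loss:

$$
\bar x(0)=\frac1n\sum_{i=1}^n x_i(0),\qquad f^\star=\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big]. \tag{1}
$$

Push-sum [2] and its gradient version [3] solve these problems by exchanging full vectors. On undirected graphs, Koloskova et al. [4] shorten the messages by compressing the difference between each vector and a public copy of it. Taheri et al. [5] carry this scheme to directed graphs under mild compression.

Toghani and Uribe [1] allow every compression ratio $\omega$ by damping the update with a consensus stepsize $\gamma$. Their theorem prescribes $\gamma=\mathcal O(\omega\delta)$, where $\delta$ is the spectral gap. Their consensus experiments instead use $\gamma=\omega$, with the top-$k$ operator on directed rings of up to 500 agents. For such a ring, $\delta$ is of order $10^{-5}$.

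These analyses, like the related ones in [6]–[8], describe the compressor by the error of a single call. For top-$k$, that description is

$$
\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2. \tag{2}
$$

Berg Thomsen et al. [9], [10] give tight results for error feedback under (2). The optimal stepsize there is the uncompressed one multiplied by $\omega/(1+\sqrt{1-\omega})^2\approx\omega/4$. The same factor limits push-sum, and an operator satisfying (2) can make the ring experiment diverge (Section IV). The analyses in [11], [12] obtain more for top-$k$, but they assume bell-shaped gradients or rare features. *We ask for the largest consensus stepsize that top-$k$ itself tolerates on arbitrary data, and whether $\gamma=\omega$ is safe on every directed network.*

Our approach compares top-$k$ with a cyclic schedule by treating the rank of an entry as its age. This comparison has precedents in networked control, where the greedy rule is called try-once-discard. Walsh et al. [13] give it the same error bound as a cyclic schedule when the increments are uniformly bounded. Nešić and Teel [14] use schedule-dependent weights for the cyclic rule and the Euclidean norm for the greedy one. We also use the virtual iterate of [15] and the weighted norm of [16]. To our knowledge, the rank-weighted energy and its sharp constant are new. Our contributions are the following.

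- We compute the exact energy gain $\Lambda$ of top-$k$ with error feedback. It equals $1/\omega$ when $1/\omega$ is an integer and never exceeds $1/\omega+\omega/2$.
- We prove that top-$k$ push-sum converges linearly on every directed network when $\gamma\le1/\Lambda$. For integer $1/\omega$, we construct matching non-convergent trajectories.
- We extend the analysis to stochastic optimization and to error-feedback gradient descent. For the latter, top-$k$ beats the tight rate under (2) by a factor approaching four.
- On the directed ring, we show that untuned top-$k$ is faster in the worst case than optimally tuned rand-$k$.

Section II describes the model and summarizes the results. Section III contains the analysis. Section IV returns to the ring experiment, and Section V concludes.

**Notation:** Row $i$ of an $n\times d$ matrix $X$ is $x_i^\top$. We write $\bar x=X^\top\mathbf 1/n$ and $\bar X=\mathbf 1\bar x^\top$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The magnitudes of the entries of $v\in\mathbb R^d$, in increasing order, are $|v|_{(1)}\le\dots\le|v|_{(d)}$.

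## II. Problem Setup, Algorithm, & Results

**⋄ Communication Network:** Let $n\ge2$. The mixing matrix $W$ is column stochastic and irreducible, with positive diagonal. Let $\phi>0$ satisfy $W\phi=\phi$ and $\mathbf 1^\top\phi=1$. As in [1], [3], there are constants $C\ge1$, $\kappa>0$ and $\delta\in(0,1]$ with

$$
[W^t\mathbf 1]_i\ge\kappa,\qquad\|W^t-\phi\mathbf 1^\top\|\le C(1-\delta)^t\qquad(t\ge0). \tag{3}
$$

We use the inner product $\langle X,Y\rangle_\phi=\sum_i\langle x_i,y_i\rangle/\phi_i$, and write $\|\cdot\|_\phi$ for its norm and the induced operator norm. In this inner product, $P=I-\phi\mathbf 1^\top$ is an orthogonal projection, and it commutes with $W$. For any $n\times n$ matrix $M$, the Cauchy–Schwarz inequality applied to each row gives

$$
\|M\|_\phi^2\le\Big(\max_i\sum_j|M_{ij}|\frac{\phi_j}{\phi_i}\Big)\Big(\max_j\sum_i|M_{ij}|\Big). \tag{4}
$$

In particular, $\|M\|_\phi\le1$ if $M$ is column stochastic and $M\phi=\phi$.

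**⋄ Compression Operator:** Fix $1\le k<d$ and $\omega=k/d$. Unless stated otherwise, $Q=\mathrm{top}_k$. This operator keeps $k$ entries of largest magnitude and sets the others to zero, with ties broken arbitrarily. Write $1/\omega=m+\theta$, with $m$ an integer and $\theta\in[0,1)$. Define

$$
\Lambda=\frac{m+1+\sqrt{(m-1)^2+4m\theta}}2,\qquad\text{so that}\qquad(\Lambda-m)(\Lambda-1)=m\theta. \tag{5}
$$

Then $\Lambda=1/\omega$ when $\theta=0$, and in general

$$
\frac1\omega\le\Lambda\le\frac1\omega+\frac\omega2. \tag{6}
$$

Indeed, $e=\Lambda-1/\omega$ is the larger root of $e^2+(m-1+2\theta)e-\theta(1-\theta)$. This polynomial is nonpositive at $0$. It is positive at $\omega/2$, because $\frac{m-1+2\theta}{2(m+\theta)}\ge\frac\theta{1+\theta}\ge\theta(1-\theta)$.

**⋄ Algorithm:** We study the matrix recursion analyzed in [1]. Starting from $\hat X(0)=0$ and $y(0)=\mathbf 1$, with $\gamma>0$ and $Q$ applied row by row, it reads

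$$
\begin{aligned}
\hat X(t+1)&=\hat X(t)+Q\big(X(t)-\hat X(t)\big),\\
U(t+1)&=X(t)+\gamma(W-I)\hat X(t+1),\\
y(t+1)&=Wy(t),\qquad z_i(t+1)=u_i(t+1)/y_i(t+1),\\
X(t+1)&=U(t+1)+F(t).
\end{aligned} \tag{7}
$$

In Option I (consensus), $F(t)=0$. In Option II (optimization), row $i$ of $F(t)$ is $-\eta$ times a stochastic gradient of $f_i$ at $z_i(t+1)$. We call $\gamma$ *stable for $W$* if Option I gives $Z(t)\to\bar X(0)$ for every $X(0)$ and every way of breaking ties.

**⋄ Assumptions & Highlights of the Results:** Our stepsize condition says that an uncompressed round with stepsize $\Lambda\gamma$ would reduce the disagreement.

**Assumption 1 (Stepsize).** *The matrix $A=I+\Lambda\gamma(W-I)$ satisfies $\nu:=\|AP\|_\phi<1$.*

Call $a\in(0,1)$ *admissible* if $\|A-aI\|_\phi\le1-a$. Under Assumption 1, $a=(1-\nu)/2$ is admissible, since $A$ commutes with $P$ and is the identity on $\ker P$. For an admissible $a$, set

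$$
p=1-\nu^2,\qquad K=\big(p^{-1/2}+a^{-1/2}\big)^2\ge4. \tag{8}
$$

The main case is $\gamma=1/\Lambda$, for which $A=W$. By Lemma 1 below, Assumption 1 then always holds, and $a=\min_iW_{ii}$ is admissible.

**Assumption 2 (Losses, for Option II).** *Each $f_i$ is $L$-smooth. The stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$ and second moment at most $G^2$.*

Table I compares the consensus results. The rows for this work take $1/\omega$ to be an integer.

**Table I.** Consensus stepsizes and rates. Here $\lambda_n$ is the smallest eigenvalue of a symmetric $W$. Constants, including $C$, are suppressed in the rates of earlier work.

| Analysis | Directed | Compressor | Stepsize | $1-{}$rate |
|---|---|---|---|---|
| Koloskova et al. [4] | no | any with (2) | $\mathcal O(\omega\delta^2)$ | $\omega\delta^2$ |
| Zhang et al. [6] | no | any with (2) | $\gamma<\frac{\omega}{(2-\omega)(1-\lambda_n)}$ | $\omega\delta$ |
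| Toghani & Uribe [1] | yes | any with (2) | $\mathcal O(\omega\delta)$ | $\omega^2\delta^2$ |
| **This work** | no | top-$k$ | stable iff $\gamma<\frac{2\omega}{1-\lambda_n}$ | $\omega/K$ |
| **This work** | yes | top-$k$ | stable for all $W$ iff $\gamma\le\omega$ | $\omega/K=\frac{\omega p}{(1+\sqrt{p/a})^2}$ |

## III. Convergence Analysis

We begin with a single agent. Under a cyclic schedule, $k$ entries have just been sent, $k$ entries were sent one round ago, and so on. Top-$k$ follows no such pattern, and an entry may wait forever. We nevertheless assign the cyclic ages to the entries, in increasing order of magnitude. For $r\in\mathbb R^d$ with at least $k$ zero entries, define

$$
\alpha_j=\begin{cases}\lceil j/k\rceil-1,&j\le mk,\\ \Lambda-1,&j>mk,\end{cases}\qquad h(r)=\sum_{j=k+1}^d\frac\Lambda{\alpha_j}\,|r|_{(j)}^2. \tag{9}
$$

The ages $\alpha_j$ are nondecreasing and at most $\Lambda-1$. Hence $h(r)\ge\frac\Lambda{\Lambda-1}\|r\|^2$.

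**Proposition 1 (Sorting Inequality).** *Let $r\in\mathbb R^d$ have at least $k$ zero entries, and let $g\in\mathbb R^d$. Put $v=r+g$, $q=Q(v)$ and $r'=v-q$. Then, for every $\epsilon\in[0,1)$,*

$$
h(r')+\|q\|^2\le\Big(1-\frac\epsilon\Lambda\Big)h(r)+\frac\Lambda{1-\epsilon}\|g\|^2. \tag{10}
$$

*Proof of Proposition 1.* Number the coordinates so that $|r_1|\le\dots\le|r_d|$. Let $\rho=1-\epsilon/\Lambda$ and $b_j=\Lambda/(\alpha_j+1)$. The weights $b_j$ are nonincreasing.

*Step 1: adding the input.* For $j\le k$, we have $r_j=0$ and $b_jv_j^2=\Lambda g_j^2$. For $j>k$, Cauchy–Schwarz gives

$$
v_j^2\le\Big(\frac{\alpha_j}\rho+1-\epsilon\Big)\Big(\frac{\rho r_j^2}{\alpha_j}+\frac{g_j^2}{1-\epsilon}\Big).
$$

The first factor is at most $\alpha_j+1$, because $\alpha_j(1/\rho-1)=\alpha_j\epsilon/(\Lambda-\epsilon)\le\epsilon$. Thus $\sum_jb_jv_j^2$ is at most the right side of (10).

*Step 2: sorting.* Let $s_j=|v|_{(j)}^2$. Since $b_j$ is nonincreasing and $s_j$ is nondecreasing, the rearrangement inequality gives $\sum_jb_js_j\le\sum_jb_jv_j^2$.

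*Step 3: transmitting.* Top-$k$ shifts the sorted entries by $k$ places, so $|r'|_{(j+k)}^2=s_j$ for $j\le d-k$. Therefore

$$
h(r')+\|q\|^2=\sum_jb_j's_j,\qquad b_j'=\begin{cases}\Lambda/\alpha_{j+k},&j\le d-k,\\1,&j>d-k.\end{cases}
$$

By (9), $b_j'=b_j$ for $j\le(m-1)k$ and for $j>mk$. On the remaining block of $k$ indices, $b_j=\Lambda/m$. There, $b_j'$ equals $\Lambda/(\Lambda-1)$ on the first $\theta k$ indices and $1$ on the others. So $b_j'$ is nonincreasing on the block, and by (5) its mean is $1+\theta/(\Lambda-1)=\Lambda/m$. Chebyshev's sum inequality on this block gives $\sum_jb_j's_j\le\sum_jb_js_j$. The three steps together prove (10). ∎

The constant $\Lambda$ is exact for every pair $(k,d)$.

**Proposition 2 (Exact Gain).** *Let $r(0)=0$, $q(t)=Q(r(t)+g(t))$ and $r(t+1)=r(t)+g(t)-q(t)$. Taking the supremum over horizons $T$ and nonzero inputs, we have*

$$
\sup\ \frac{\sum_{t<T}\|q(t)\|^2}{\sum_{t<T}\|g(t)\|^2}=\Lambda.
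$$

*For any other rule that sends $k$-sparse messages and keeps $r(t)$ bounded under constant input, the supremum is at least $1/\omega$.*

*Proof of Proposition 2.* Summing (10) with $\epsilon=0$ gives the upper bound. For the lower bound, take $r_j=\lceil j/k\rceil-1$ for all $j$. Take $g_j=1$ for $j\le mk$ and $g_j=m/(\Lambda-1)$ for $j>mk$. Then $v=r+g$ is nondecreasing, $r'$ is a permutation of $r$, and

$$
\frac{\|q\|^2-\Lambda\|g\|^2}{km^2}=1-\theta+\frac{\theta\Lambda^2}{(\Lambda-1)^2}-\frac\Lambda m-\frac{\theta\Lambda}{(\Lambda-1)^2}=1+\frac\theta{\Lambda-1}-\frac\Lambda m=0.
$$

The input $g(0)=v$ reaches a permutation of $r$ in one round. Repeating the correspondingly permuted input $g$ then drives the ratio to $\Lambda$.

For the last claim, take $g(t)=\mathbf 1$. Then $Td-\mathcal O(1)\le\sum_{t<T}\|q(t)\|_1\le(kT\sum_{t<T}\|q(t)\|^2)^{1/2}$. Square this and use $\sum_{t<T}\|g(t)\|^2=Td$. ∎

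Top-$k$ is known to minimize the error of a single call [17]. For integer $1/\omega$, Proposition 2 shows that it also minimizes the worst-case gain over entire input sequences.

We now turn to the network.

**Lemma 1.** *(i) Under Assumption 1, every $Y\in\mathbb R^{n\times d}$ satisfies*

$$
\|Y\|_\phi^2-\|AY\|_\phi^2\ge\max\Big\{p\|PY\|_\phi^2,\ \frac a{1-a}\|(A-I)Y\|_\phi^2\Big\}. \tag{11}
$$

*(ii) If $\Lambda\gamma(1-W_{ii})<1$ for all $i$, then Assumption 1 holds and $a=\min_iA_{ii}$ is admissible.*

*Proof of Lemma 1.* The left side of (11) equals $\|PY\|_\phi^2-\|APY\|_\phi^2$, which gives the first bound. Let $E=(A-I)Y$. Admissibility says that $\|E+(1-a)Y\|_\phi\le(1-a)\|Y\|_\phi$, that is, $-2\langle E,Y\rangle_\phi\ge\|E\|_\phi^2/(1-a)$. The left side of (11) also equals $-2\langle E,Y\rangle_\phi-\|E\|_\phi^2$. This gives the second bound, using admissibility alone.

For (ii), the matrix $(A-aI)/(1-a)$ is column stochastic and fixes $\phi$, so $a$ is admissible by (4). By the second bound, $\|Av\|_\phi<\|v\|_\phi$ unless $Wv=v$. Irreducibility excludes $Wv=v$ for nonzero $v$ in the range of $P$. Hence $\nu<1$. ∎

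Let $R(t)=X(t)-\hat X(t+1)$ be the unsent residual. Each of its rows has at least $k$ zeros. Define

$$
\begin{gathered}
H(t)=\sum_i\frac{h(r_i(t))}{\phi_i},\qquad S(t)=\|P\hat X(t+1)\|_\phi+\sqrt{H(t)},\\
\Phi(t)=\|PX(t)\|_\phi^2+H(t)-\|R(t)\|_\phi^2.
\end{gathered} \tag{12}
$$

**Lemma 2.** *Under Assumption 1, both options satisfy $\|PX(t)\|_\phi^2\le\Phi(t)\le S(t)^2$ and*

$$
\Phi(t+1)\le\Phi(t)-\frac{S(t)^2}{\Lambda K}+10\,S(t)\|F(t)\|_\phi+2\Lambda\|F(t)\|_\phi^2. \tag{13}
$$

*Option I also satisfies*

$$
\Phi(t+1)\le\Phi(t)-\frac a\Lambda H(t). \tag{14}
$$

*Proof of Lemma 2.* We omit the subscript $\phi$ and the index $t$, and write $\hat X$ for $\hat X(t+1)$. The bounds on $\Phi$ follow from $\|R\|^2\le H$ and $\|PX\|\le\|P\hat X\|+\|R\|$.

Let $D=(A-I)\hat X/\Lambda$ and $J=D+F$, so that $X(t+1)=X+J$. The next input to the compressor is $V=R+J$, and $R(t+1)=V-Q(V)$. The supports of $Q(V)$ and $R(t+1)$ are disjoint, so $\|Q(V)\|^2=\|R+J\|^2-\|R(t+1)\|^2$. Apply (10) to row $i$, divide by $\phi_i$, and sum over $i$:

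$$
H(t+1)-\|R(t+1)\|^2\le\Big(1-\frac\epsilon\Lambda\Big)H-\|R+J\|^2+\frac\Lambda{1-\epsilon}\|J\|^2.
$$

Adding $\|PX(t+1)\|^2\le\|PX\|^2+2\langle PX,J\rangle+\|J\|^2$ gives

$$
\Phi(t+1)-\Phi\le-\frac\epsilon\Lambda H+2\langle PX-R,J\rangle+\frac\Lambda{1-\epsilon}\|J\|^2. \tag{15}
$$

We first bound the terms without $F$. Since $PD=D$, we have $\langle PX-R,D\rangle=\langle\hat X,D\rangle$. Moreover,

$$
2\langle\hat X,D\rangle+\frac\Lambda{1-\epsilon}\|D\|^2=-\frac1\Lambda\Big[\|\hat X\|^2-\|A\hat X\|^2-\frac\epsilon{1-\epsilon}\|(A-I)\hat X\|^2\Big].
$$

Take $\epsilon=a\vartheta$ with $\vartheta\in[0,1]$, so that $\frac\epsilon{1-\epsilon}\le\vartheta\frac a{1-a}$. By (11), the terms of (15) without $F$ sum to at most

$$
-\frac1\Lambda\Big[a\vartheta H+(1-\vartheta)p\|P\hat X\|^2\Big]. \tag{16}
$$

The choice $\vartheta=1$ proves (14). For (13), choose $\vartheta=a^{-1/2}/\sqrt K$. Then $\frac1{a\vartheta}+\frac1{(1-\vartheta)p}=K$, so (16) is at most $-S^2/(\Lambda K)$ by Cauchy–Schwarz. This choice also gives $\epsilon=\sqrt{a/K}\le1/2$.

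The terms of (15) that contain $F$ are

$$
2\langle PX-R,F\rangle+\frac\Lambda{1-\epsilon}\big(2\langle D,F\rangle+\|F\|^2\big).
$$

Here $\|PX-R\|=\|P\hat X-(I-P)R\|\le S$ and $\Lambda\|D\|=\|(A-I)P\hat X\|\le2S$. These terms are therefore at most $10S\|F\|+2\Lambda\|F\|^2$. ∎

With $\epsilon=0$ and $F=0$, the proof shows that a compressed round dissipates at least a fraction $1/\Lambda$ of the energy that multiplication by $A$ would remove from the public copies. The consensus rate now follows.

**Theorem 1 (Consensus).** *Under Assumption 1, let $\rho=1-1/(\Lambda K)$. For all $t\ge1$, Option I satisfies*

$$
\|PX(t)\|_\phi^2\le\Lambda\rho^t\|X(0)\|_\phi^2,
$$

$$
\|Z(t)-\bar X(0)\|_F\le\frac{\|X(0)\|_F}\kappa\Big[\sqrt{\Lambda n\phi_{\max}}\;\rho^{t/2}+C(1-\delta)^t\Big].
$$

*Proof of Theorem 1.* Lemma 2 gives $\Phi(t+1)\le\rho\Phi(t)$. Applying (10) with $r=0$, $g=x_i(0)$ and $\epsilon=0$ gives $H(0)-\|R(0)\|_\phi^2\le(\Lambda-1)\|X(0)\|_\phi^2$. Hence $\Phi(0)\le\Lambda\|X(0)\|_\phi^2$, which proves the first claim.

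Since $\mathbf 1\ge\phi/\phi_{\max}$, we have $y_i(t)\ge\phi_i/\phi_{\max}$. By (3), we also have $y_i(t)\ge\kappa$ and, in the limit, $n\phi_i\ge\kappa$. Thus every $Y$ satisfies

$$
\|\mathrm{diag}(y(t))^{-1}Y\|_F^2\le\frac{\phi_{\max}}\kappa\|Y\|_\phi^2,\qquad\|Y\|_\phi^2\le\frac n\kappa\|Y\|_F^2. \tag{17}
$$

The average is preserved, so

$$
Z(t)-\bar X(0)=\mathrm{diag}(y(t))^{-1}\big[PX(t)-Py(t)\,\bar x(0)^\top\big].
$$

Bound the first term by (17). For the second, use $y_i(t)\ge\kappa$, $\|Py(t)\|\le C\sqrt n(1-\delta)^t$ and $\sqrt n\|\bar x(0)\|\le\|X(0)\|_F$. ∎

Suppose that $1/\omega$ is an integer and $\gamma=\omega$. Uncompressed push-sum contracts $\|PX\|_\phi^2$ by the factor $1-p$ per round. For small $p$, each factor $e$ of guaranteed progress then costs about $d/p$ transmitted entries per agent. By Theorem 1, the corresponding cost for top-$k$ is at most

$$
k\Lambda K=\frac dp\Big(1+\sqrt{p/a}\Big)^2.
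$$

This count excludes indices and the scalars $y_i$.

The leading constant cannot be improved. Let $W$ be symmetric, with second eigenvalue $\nu$. Let $X(0)$ have one nonzero column, equal to a corresponding eigenvector. Then top-$k$ is lossless, and $\|PX\|_\phi^2$ contracts by exactly $(1-\omega(1-\nu))^2=1-\omega p(1+\mathcal O(p))$.

We next show that larger stepsizes fail.

**Theorem 2 (Non-Convergence).** *Let $\lambda\ne1$ be a real eigenvalue of $W$. If $m\gamma(1-\lambda)\ge2$, there is an $X(0)$ for which Option I does not reach consensus, however ties are broken. If the inequality is strict, the error grows exponentially.*

*Proof of Theorem 2.* Let $\zeta=\gamma(1-\lambda)$, and let $v\neq0$ be real with $Wv=\lambda v$. Then $Pv=v$. If $m\zeta=2$, set $N=m$. Otherwise, let $N$ be the least integer with $N\zeta>2$. In both cases $N\le m$ and $(N-1)\zeta\le2$.

Put $\varrho=(N\zeta-1)^{1/N}$. Then $\varrho\ge1$, with strict inequality if $m\zeta>2$. For $N\ge2$,

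$$
\varrho^N\le\frac{N+1}{N-1}<\Big(\frac N{N-1}\Big)^2\le\Big(\frac N{N-1}\Big)^N.
$$

Hence $j\varrho^{-j}$ is strictly increasing for $j=1,\dots,N$.

Split the first $Nk$ columns into groups $s=0,\dots,N-1$ of $k$ columns each. Start each column of group $s$ at $(N-s)c\,\phi+\varrho^sv$, where $c$ is a large constant. Start the remaining columns at zero. Consider first the trajectory in which all agents transmit group $t\bmod N$ in round $t$.

Group $s$ does not move before round $s$, because its public copy is zero. Suppose that one of its columns is transmitted in round $t'$, when it equals $(N-s)c\,\phi+\beta v$. Since $(W-I)\phi=0$, this column of $X(t'+j)-\hat X(t'+j)$ equals $-j\zeta\beta v$ for $1\le j\le N$. At its next transmission, $\beta$ has become $(1-N\zeta)\beta=-\varrho^N\beta$. By induction, $|\beta|=\varrho^{t'}$ for the group transmitted in round $t'$.

We claim that top-$k$ sends the same messages. In round $t$, a group last transmitted in round $t-j$ presents agent $i$ with entries of magnitude

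$$
\zeta|v_i|\,\varrho^t\cdot j\varrho^{-j}.
$$

For $t\ge N$ and $v_i\ne0$, the unique maximum is at $j=N$, which is group $t\bmod N$. For $t\ge N$ and $v_i=0$, both rules send zero. For $t<N$, each untouched group $s\ge t$ has magnitude $|(N-s)c\,\phi_i+\varrho^sv_i|$, while the other magnitudes do not depend on $c$. So for large $c$, group $t$ is strictly largest at every agent. This proves the claim.

It follows that $PX(t)$ has a column equal to $\pm\varrho^tv$ for every $t$. Since $y_i(t)\le n$ and $Py(t)\to0$, we obtain $\|Z(t)-\bar X(0)\|_F\ge(\varrho^t\|v\|-o(1))/n$. ∎

Together, Theorems 1 and 2 answer the question of Section I.

**Theorem 3 (Exact Thresholds).** *Let $1/\omega$ be an integer.*

1. *The stepsize $\gamma$ is stable for every $W$ if and only if $\gamma\le\omega$.*
2. *Let $W$ be reversible, that is, $W_{ij}\phi_j=W_{ji}\phi_i$, with smallest eigenvalue $\lambda_n$. Then $\gamma$ is stable if and only if $\gamma(1-\lambda_n)<2\omega$.*
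3. *Let $W_{ii}=w$ for all $i$, and let the digraph without its self-loops be bipartite, as is a directed ring of even length. Then $\gamma$ is stable if and only if $\gamma(1-w)<\omega$.*

*Proof of Theorem 3.* Here $\Lambda=m=1/\omega$.

In part 2, $W$ is self-adjoint for $\langle\cdot,\cdot\rangle_\phi$. So $\nu$ is the maximum of $|1-\gamma(1-\lambda)/\omega|$ over the eigenvalues $\lambda\ne1$. If $\gamma(1-\lambda_n)<2\omega$, then $\nu<1$ and Theorem 1 applies. Otherwise, Theorem 2 applies with $\lambda=\lambda_n$.

In part 3, sufficiency follows from Lemma 1(ii) and Theorem 1. Changing the sign of $\phi$ on one side of the bipartition gives an eigenvector with eigenvalue $2w-1$. Theorem 2 then gives necessity.

In part 1, $\gamma\le\omega$ satisfies the condition of Lemma 1(ii), because $W_{ii}>0$. If $\gamma>\omega$, apply part 3 with $0<w<1-\omega/\gamma$. ∎

For general $\omega$, the same argument places the threshold in part 1 between $1/\Lambda$ and $1/m$. By (6) and Lemma 1(ii), $\gamma=\omega$ remains stable whenever $\min_iW_{ii}\ge\omega^2/2$.

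For non-normal matrices, $p$ can be much smaller than $\delta$. The next result gives a rate directly in terms of (3).

**Corollary 1.** *Let $\gamma=1/\Lambda$, $a=\min_iW_{ii}$ and $\tau=\lceil\Lambda\delta^{-1}\ln(8C\sqrt n)\rceil$. Then Option I satisfies $\Phi(t_0+2\tau)\le(1-a/8)\Phi(t_0)$ for all $t_0\ge0$.*

*Proof of Corollary 1.* Let $B=I+\gamma(W-I)$. The binomial expansion of $B^t$ and (3) give $\|B^tP\|\le C(1-\gamma\delta)^t$ [1, Proposition 1]. For $M=B^tP=B^t-\phi\mathbf 1^\top$, the two factors in (4) are at most $2$ and $\sqrt n\|M\|$. Thus $\|B^tP\|_\phi\le1/2$ for $t\ge\tau$.

Let $\Delta=\Phi(t_0)-\Phi(t_0+2\tau)$. By (14), $\sum_{t=t_0}^{t_0+2\tau-1}H(t)\le\Lambda\Delta/a$. Since $\tau\ge\Lambda$, some $t_1\in[t_0+\tau,t_0+2\tau)$ has $H(t_1)\le\Delta/a$.

Put $Y(t)=X(t)-B^{t-t_0}X(t_0)$ and $E=(W-I)(Y(t)-R(t))$. Then $Y(t+1)=Y(t)+\gamma E$. From $\|W\|_\phi\le1$ we get $2\langle E,Y(t)-R(t)\rangle_\phi\le-\|E\|_\phi^2$. Therefore

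$$
\|Y(t+1)\|_\phi^2-\|Y(t)\|_\phi^2\le2\gamma\langle E,R(t)\rangle_\phi-\gamma(1-\gamma)\|E\|_\phi^2\le\frac{\|R(t)\|_\phi^2}{\Lambda-1}\le\frac{H(t)}\Lambda.
$$

Summing from $Y(t_0)=0$ gives $\|Y(t_1)\|_\phi^2\le\Delta/a$. Since $\Phi$ is nonincreasing,

$$
\Phi(t_0)-\Delta\le\Phi(t_1)\le2\|B^{t_1-t_0}PX(t_0)\|_\phi^2+2\|Y(t_1)\|_\phi^2+H(t_1)\le\frac{\Phi(t_0)}2+\frac{3\Delta}a.
$$

Hence $\Delta\ge a\Phi(t_0)/8$. ∎

Toghani and Uribe conjecture a rate linear in $\omega\delta$. Corollary 1 establishes it for top-$k$, up to the factor $a/\ln(8C\sqrt n)$. The same stepsize also works for Option II.

**Theorem 4 (Smooth Stochastic Optimization).** *Let Assumption 2 hold, with $X(0)=0$ and $\gamma=1/\Lambda$. Then, for all $t\ge0$,*

$$
\mathbb E\|Z(t+1)-\bar X(t)\|_F^2\le C_1\eta^2,\qquad C_1=\frac{169\,n^2\phi_{\max}\Lambda^2K^2G^2}{\kappa^2}.
$$

*If $T\ge n$ and $\eta=\sqrt n/(L\sqrt T)$, then*

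$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x(t))\|^2\le\frac{2L(f(0)-f^\star)+\sigma^2}{\sqrt{nT}}+\frac{C_1}T.
$$

*Proof of Theorem 4.* Let $c=n\eta G/\sqrt\kappa$. By (17), $\mathbb E\|F(t)\|_\phi^2\le c^2$. In (13), use $10S\|F\|_\phi\le S^2/(2\Lambda K)+50\Lambda K\|F\|_\phi^2$, together with $\Phi\le S^2$ and $K\ge4$. This gives

$$
\mathbb E\Phi(t+1)\le\Big(1-\frac1{2\Lambda K}\Big)\mathbb E\Phi(t)+51\Lambda Kc^2.
$$

Since $\Phi(0)=0$, we obtain $\mathbb E\Phi(t)\le102\Lambda^2K^2c^2$. Next,

$$
U(t+1)-y(t+1)\bar x(t)^\top=PX(t+1)-PF(t)-Py(t+1)\,\bar x(t)^\top.
$$

Because $A=W$, we have $\|Py(t+1)\|_\phi\le\nu^{t+1}n/\sqrt\kappa$. Also, $(\mathbb E\|\bar x(t)\|^2)^{1/2}\le t\eta G$ and $t\nu^{t+1}\le1/(1-\nu)\le2K$. The root-mean-square $\phi$-norms of the three terms are thus at most $\sqrt{102}\,\Lambda Kc$, $c$ and $2Kc$. Their sum is at most $13\Lambda Kc$, and (17) gives the first claim.

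For the second claim we use the standard descent argument, as in [1]. Let $\bar g=\frac1n\sum_i\nabla f_i(z_i(t+1))$. Smoothness gives

$$
\mathbb Ef(\bar x(t+1))\le\mathbb Ef(\bar x(t))-\eta\,\mathbb E\langle\nabla f(\bar x(t)),\bar g\rangle+\frac{L\eta^2}2\Big(\mathbb E\|\bar g\|^2+\frac{\sigma^2}n\Big).
$$

Write $2\langle u,\bar g\rangle=\|u\|^2+\|\bar g\|^2-\|u-\bar g\|^2$ with $u=\nabla f(\bar x(t))$. The first claim gives $\mathbb E\|u-\bar g\|^2\le L^2C_1\eta^2/n$. Since $\eta L\le1$,

$$
\mathbb E\|\nabla f(\bar x(t))\|^2\le\frac2\eta\,\mathbb E\big[f(\bar x(t))-f(\bar x(t+1))\big]+\frac{L\eta\sigma^2}n+\frac{L^2C_1\eta^2}n.
$$

Averaging over $t$ completes the proof. ∎

On the directed ring with self-weights $1/2$, we get $C_1=\mathcal O(nG^2\omega^{-2}\delta^{-2})$. The corresponding constant in [1] is of order $nG^2\omega^{-2}\delta^{-4}$.

Finally, we apply the argument to single-agent gradient descent with error feedback [15]. With $e(0)=0$, this method is

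$$
q(t)=Q\big(e(t)+\eta\nabla f(x(t))\big),\quad x(t+1)=x(t)-q(t),\quad e(t+1)=e(t)+\eta\nabla f(x(t))-q(t). \tag{18}
$$

**Theorem 5 (Smooth and Convex Optimization).** *Let $f$ be convex and $L$-smooth, with a minimizer $x^\star$.*

1. *If $0<\eta<2/(\Lambda L)$, then*
$$\sum_{t\ge0}\big(f(x(t))-f^\star\big)\le\frac{\|x(0)-x^\star\|^2}{\eta(2-\Lambda\eta L)}.$$
2. *Suppose in addition that $f$ is $\mu$-strongly convex. Define $K$ by (8), with $a=1-\Lambda\eta L/2$ and $\nu=\max\{|1-\Lambda\eta\mu|,|1-\Lambda\eta L|\}$. Then*
$$\|x(t)-x^\star\|^2\le\Lambda K\Big(1-\frac1{\Lambda K}\Big)^t\|x(0)-x^\star\|^2.$$
3. *If $\eta\ge2/(mL)$, there are a convex $L$-smooth $f$ and a starting point for which $f(x(t))$ stays bounded away from $f^\star$.*

*Proof of Theorem 5.* Repeat the proof of Lemma 2 with a single row, the Euclidean norm, and $P$ replaced by the identity. Take $\hat X=x(t)-x^\star$, $R=-e(t)$, $X=\hat X+R$ and $J=D=-\eta\nabla f(x(t))$. Then (15) holds, with $\Phi\ge0$ and $\Phi(0)=\|x(0)-x^\star\|^2$.

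Convexity and smoothness give $\|\nabla f(x)\|^2\le L\langle\nabla f(x),x-x^\star\rangle$. So (15) with $\epsilon=0$ yields

$$
\Phi(t+1)-\Phi(t)\le-\eta(2-\Lambda\eta L)\langle\nabla f(x(t)),x(t)-x^\star\rangle.
$$

The inner product is at least $f(x(t))-f^\star$, and summing proves part 1.

For part 2, replace $A$ by the map $u\mapsto u-\Lambda\eta\nabla f(x^\star+u)$. This map fixes zero and is $\nu$-Lipschitz, which gives the first bound in (11). The gradient inequality above gives the second. When $F=0$, these two bounds and (15) are all that the proof of (13) uses. Hence $\Phi(t+1)\le\Phi(t)-S(t)^2/(\Lambda K)$. This implies both the geometric decay of $\Phi$ and $\|x(t)-x^\star\|^2\le S(t)^2\le\Lambda K\Phi(t)$.

For part 3, split the first $mk$ coordinates into groups $s=0,\dots,m-1$ of size $k$. Choose $1\ge c_0>\dots>c_{m-1}>1-1/m$. Let $f$ be separable and independent of the other coordinates, with

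$$
\partial_jf(x)=\frac2{m\eta}\max\{-c_s,\min\{c_s,x_j\}\}\qquad\text{for $j$ in group $s$}.
$$

This function is convex and $L$-smooth, and zero is a minimizer. Start group $s$ at $c_s(1+2(s+1)/m)$.

While $|x_j|\ge c_s$, an entry that has accumulated $\ell$ gradients has magnitude $2\ell c_s/m$. For $\ell\le m$, the choice of the $c_s$ makes top-$k$ select a group with the largest $\ell$, and among those the one with the smallest $s$. By induction, group $s$ is first sent in round $s$ and moves to $c_s$. It is then sent every $m$ rounds and alternates between $c_s$ and $-c_s$. ∎

For integer $1/\omega$, the exact stepsize limit of (18) is therefore $2\omega/L$.

For any $\omega$, choose $\eta$ in part 2 so that $a=(\mu/L)^{1/3}$. As $\mu/L\to0$, the resulting rate is $1-(4-o(1))\mu/(\Lambda L)$. In the same limit, the tight rate under (2) from [9], [10] expands as

$$
1-(4+o(1))\,\frac\mu L\cdot\frac\omega{(1+\sqrt{1-\omega})^2}.
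$$

Thus top-$k$ improves on the best rate available for its contraction class by a factor that tends to four as $\omega\to0$.

## IV. The Ring Experiment Revisited

We now evaluate the results on the network used in the consensus experiment of [1]. All numbers below come from closed forms rather than simulations. Let $W=wI+(1-w)\Pi$, where $\Pi$ is the cyclic shift. Out-degree weights correspond to $w=1/2$. We measure the worst-case speed of Option I by

$$
\mathcal R=\inf_{X(0)}\ \liminf_{t\to\infty}\ -\frac1t\ln\mathbb E\|PX(t)\|_F^2.
$$

### A. Top-$k$

Let $w=1/2$. The remark after Theorem 3 shows that $\gamma=\omega$ is stable for every $n$, $k$ and $d$. For integer $1/\omega$, this choice gives $\nu=\cos(\pi/n)$ and $a=1/2$. By Theorem 1,

$$
\mathcal R\ge\frac\omega{\big(1/\sin(\pi/n)+\sqrt2\big)^2}=(1-o(1))\frac{\omega\pi^2}{n^2}. \tag{19}
$$

For $n=100$ and $\omega=0.1$, our bound on the error norm falls by a factor $e$ every $2.2\cdot10^4$ rounds. The bound in [1, Theorem 1] needs $3.3\cdot10^9$ rounds. Uncompressed push-sum needs $2.0\cdot10^3$ rounds, with messages ten times as long.

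The undamped method of [5] is the case $\gamma=1$. If $k>d/2$, then $\Lambda<2$ and Lemma 1(ii) applies. If $k\le d/2$ and $n$ is even, then $m\ge2$ and Theorem 2 applies with $\lambda=0$. Hence, on every even ring with $w=1/2$, the undamped method is stable if and only if $k>d/2$.

### B. Other Compressors with the Same Ratio

The operator rand-$k$ satisfies (2) and $\mathbb EQ(x)=\omega x$. So does an unbiased quantizer after the usual rescaling [4]. In the next statement, randomness is fresh in each round but may be shared among agents.

**Proposition 3.**

1. *The operator $Q(x)=(1+\sqrt{1-\omega})x$ satisfies (2). With this operator, Option I diverges for some $X(0)$ whenever $W$ has a real eigenvalue $\lambda$ with $\gamma(1-\lambda)>2\omega/(1+\sqrt{1-\omega})^2$.*
2. *Let $\mathbb EQ(x)=\omega x$, $\gamma\in(0,1]$ and $s=\gamma(1-w)$. On the directed ring, as $n\to\infty$,*
$$\mathcal R\le\frac{4\pi^2}{n^2}\,s\Big(1-\frac{2-\omega}\omega s\Big)+\mathcal O(n^{-3}),$$
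*where the constant depends only on $\omega$.*

*Proof of Proposition 3.* In both cases $\mathbb EQ(x)=bx$ with $b\ne1$, so the expected iterates obey a linear recursion. Along an eigenvector with eigenvalue $\lambda\ne1$, put $\zeta=\gamma(1-\lambda)$. The coefficients satisfy

$$
\hat\xi(t+1)=(1-b)\hat\xi(t)+b\,\xi(t),\qquad\xi(t+1)=\xi(t)-\zeta\hat\xi(t+1).
$$

The characteristic polynomial is $\chi(z)=(z-1)(z-1+b)+b\zeta z$. Start from $\xi(0)=1$ and $\hat\xi(0)=0$. Then $\xi(1)=1-b\zeta$ and $\chi(\xi(1))=b\zeta(1-b)\ne0$. So both roots contribute to $\xi(t)$ whenever they are distinct.

For part 1, we have $b=1+\sqrt{1-\omega}$ and $b(2-b)=\omega$. The hypothesis then says that $\chi(-1)=4-2b-b\zeta<0$. Thus $\chi$ has a simple root below $-1$.

For part 2, we have $b=\omega$, and we take $\zeta=s(1-e^{2\pi\mathrm i/n})$. Place the real and imaginary parts of the eigenvector in two columns of $X(0)$. For small $\zeta$, the dominant root $z$ is analytic in $\zeta$. Substitution in $\chi$ gives

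$$
z=1-\zeta-\frac{1-\omega}\omega\zeta^2+\mathcal O(|\zeta|^3),\qquad\ln z=-\zeta-\frac{2-\omega}{2\omega}\zeta^2+\mathcal O(|\zeta|^3).
$$

Jensen's inequality gives $\mathcal R\le-2\,\mathrm{Re}\ln z$. It remains to insert $\mathrm{Re}\,\zeta=2s\pi^2/n^2+\mathcal O(n^{-4})$ and $\zeta^2=-4s^2\pi^2/n^2+\mathcal O(n^{-3})$. ∎

Part 1 applies to even rings with $w=1/2$ and $\gamma=\omega$ whenever $\omega<2\sqrt2-2\approx0.83$. In that range, no argument based only on (2) can justify the stepsize used in the experiment.

Part 2 separates top-$k$ from rand-$k$ on long rings. With $w=1/2$ and $\gamma=\omega$, rand-$k$ has $\mathcal R\le(1+o(1))\omega^2\pi^2/n^2$, which is slower than (19) by a factor $1/\omega$. With the best possible $\gamma\in(0,1]$, it has $\mathcal R\le(1+o(1))\frac{\omega}{2-\omega}\pi^2/n^2$, which is still slower by a factor $2-\omega$. If $w<(1-\omega)/(2-\omega)$, then rand-$k$ diverges in mean square at $\gamma=\omega$.

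## V. Conclusions

When $d/k$ is an integer, the stepsize $\gamma=\omega$ that Toghani and Uribe chose without tuning is the largest one for which top-$k$ push-sum converges on every directed network. Once its entries are sorted, top-$k$ obeys the energy inequality of a cyclic schedule, and suitable data make it follow such a schedule exactly. The same mechanism determines the stepsize limit of error-feedback gradient descent.

For non-integer $d/k$, the gain $\Lambda$ is still exact, but we have only located the universal consensus threshold between $1/\Lambda$ and $1/\lfloor d/k\rfloor$. Its exact value remains open, as does the threshold of an individual network outside the classes of Theorem 3.
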